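# Bellman Value Decomposition for All of Linear Temporal Logic, with Optimal Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bellman Value of a temporal logic task is the best robustness score that a controller can guarantee. Sharpless, So, Hirsch, Herbert and Fan decomposed this Value into a graph of simpler Values for a fragment of the logic, on systems without disturbance. **We prove that the Value of every linear temporal logic formula decomposes, with or without an adversarial disturbance, and that one $\gamma$-contractive Bellman operator solves the whole graph as $\gamma\to1$.** On finite systems its greedy policy is optimal for $\gamma$ near one. We then determine the best accuracy available to any monotone $\gamma$-contractive Bellman scheme. On $n$-state systems it is $\Theta(\min\{1,n^\nu(1-\gamma)\})$, where the Manna–Pnueli class of the task determines $\nu\in\{0,1,2\}$. The worst-case number of Values required is singly exponential without disturbance and doubly exponential with it. We also show that the Reach-Avoid-Loop equation of Sharpless et al. can converge to the wrong Value, and we repair it.

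## I. Introduction and Related Work

Hamilton–Jacobi reachability (HJR) scores a trajectory by its best or worst moment. Discounting turns its Avoid and Reach-Avoid equations into contractions, which makes them usable in reinforcement learning [5], [6]. It is natural to ask which temporal logic tasks admit such equations, how many equations they need, and how much accuracy the discount costs. We answer these questions for discrete-time systems.

**Value Decomposition.** Building on the two-objective results of [7], Sharpless et al. [1] decompose the Value of
$$\bigwedge\nolimits_i(\mathsf q_i\,\mathsf U\,\mathsf r_i)\ \land\ \mathsf G\bigwedge\nolimits_j(\mathsf q_j\,\mathsf U\,\mathsf r_j)\ \land\ \mathsf G\mathsf q ,$$
with propositional operands, and of some nestings of such formulas. So et al. [2] construct optimal policies for a recursively defined fragment. They give $\mathsf G(\mathsf r_1\lor\mathsf F(\mathsf r_2\land\mathsf F\mathsf r_3))$ as a formula outside it. Hirsch et al. add an adversary in continuous time over a finite horizon, first for two objectives [3] and then under a monotonicity condition on the task [4]. Our results place no restriction on the formula.

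**Automata and Quantitative Logic.** Our graphs are built from the classical automata for linear temporal logic (LTL) [8], [9]. Reducing a max–min score to Boolean satisfaction at each threshold is also an established idea [10], [11], [12], as is resolving an automaton's choices online [13]. Theorem 1 adapts these tools to Bellman Values. The main new content is in Theorems 2–4.

**Discounting for Infinite-Horizon Logic.** Parity objectives are known to be limits of discounted objectives [14], [15], [16]. Our rewards follow Jurdziński's reduction to mean payoff [14], and our error analysis is in the spirit of Zwick and Paterson [17]. Here the rewards must coexist with real-valued max–min predicates, so that one equation handles all thresholds together. One of our upper bounds uses the idea of a separating automaton [18], [19]. We know of no earlier classification of the optimal discount error.

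## II. Contributions

1. We decompose the Value of every LTL formula into a finite graph of Values, with or without an adversary (Thm. 1).
2. We give a contractive Bellman equation (BE) for the graph, with explicit error bounds for the Value and the greedy policy (Thm. 2). It yields a corrected Reach-Avoid-Loop equation (Cor. 2).
3. We find the optimal discount error of every task, up to constant factors, over all monotone Bellman schemes (Thm. 3).
4. We show that the size of the decomposition is optimal, up to constants in the exponents, in both settings (Thm. 4).

## III. Preliminaries

Consider a system $x_{t+1}=f(x_t,a_t,d_t)$ with states in $\mathcal X$, actions in $\mathcal A$ and disturbances in $\mathcal D$. The disturbance is chosen after the action. The system is *undisturbed* if $|\mathcal D|=1$, as in [1]. These sets are arbitrary in Theorem 1. Elsewhere they are finite, with $|\mathcal X|\le n$. Atomic propositions $\mathsf r_1,\dots,\mathsf r_\ell$ have predicate functions $r_i:\mathcal X\to[-1,1]$.

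**Definition 1.** The robustness of a formula on a trajectory $\xi=(x_t)$ at time $t$ is defined inductively. An atom $\mathsf r_i$ scores $r_i(x_t)$, and $\top,\bot$ score $1,-1$. The connectives $\land,\lor$ act as $\min,\max$, and $\mathsf X$ advances time by one step. Until is given by
$$\rho[\mathsf p\,\mathsf U\,\mathsf p'](\xi,t)=\sup_{\tau\ge t}\min\Big\{\rho[\mathsf p'](\xi,\tau),\ \inf_{t\le k<\tau}\rho[\mathsf p](\xi,k)\Big\},$$
with $\inf\emptyset=1$. Release, $\mathsf R$, is its De Morgan dual. We set $\mathsf{Fp}=\top\,\mathsf U\,\mathsf p$, $\mathsf{Gp}=\bot\,\mathsf R\,\mathsf p$ and $\rho[\mathsf p](\xi)=\rho[\mathsf p](\xi,0)$.

This syntax covers all of LTL. Negations can be pushed to the atoms without changing $\rho$, and $\lnot\mathsf r_i$ can then be treated as a new atom with function $-r_i$. The endpoint-inclusive Until of [1] is $\mathsf p\,\mathsf U\,(\mathsf p\land\mathsf p')$. We write $|\mathsf p|$ for the number of distinct subformulas.

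Let $\Sigma=2^{\{1,\dots,\ell\}}$, and let $L(\mathsf p)\subseteq\Sigma^\omega$ be the Boolean language of $\mathsf p$. It is $\omega$-regular and *upward closed*: enlarging letters preserves membership. We call any language with these two properties a *task*. Let $\sigma^\lambda(\xi)$ be the word whose $t$-th letter is $\{i:r_i(x_t)\ge\lambda\}$. For a task $L$, put
$$\rho[L](\xi):=\sup\{\lambda\in[-1,1]:\sigma^\lambda(\xi)\in L\},\qquad\sup\emptyset=-1 .$$
Lemma 1 in Appendix A shows that $\rho[L(\mathsf p)]=\rho[\mathsf p]$, so we identify formulas with their tasks.

We use the following classes from the hierarchy of Manna and Pnueli [20].

**Definition 2.** A task is a *recurrence* task if a deterministic Büchi automaton recognizes it, and a *persistence* task if a deterministic co-Büchi automaton does. It is an *obligation* if it is both. It is *bounded* if, for some $t$, membership depends only on the first $t$ letters.

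## IV. Problem Formulation

A policy $\pi$ maps state histories to actions.

**Definition 3.** The Value of a task $L$ is
$$V^*[L](x):=\sup_\pi\inf_{(d_t)}\rho[L]\big(\xi_x^{\pi,d}\big),$$
where $\xi_x^{\pi,d}$ is the resulting trajectory from $x$.

For an undisturbed system this is the Value studied in [1]. Write
$$V^+(x):=\sup_a\inf_dV(f(x,a,d)),\qquad\delta:=1-\gamma,$$
where $V^+$ is taken coordinatewise for vectors. To state optimality results, we need a class of competing methods.

**Definition 4.** A *Bellman scheme* with $K$ Values and discount $\gamma\in(0,1)$ is a map
$$\Phi:[-1,1]^\ell\times[-1,1]^K\to[-1,1]^K$$
that is nondecreasing and $\gamma$-Lipschitz, in the sup norm, in its second argument. On any system, the equation
$$V(x)=\Phi\big(r(x),V^+(x)\big)$$
has a unique solution. The *error* of the scheme on that system is $\max_x|V_1(x)-V^*[L](x)|$.

Let $\varepsilon_L(n,\gamma)$ be the infimum, over all schemes with discount $\gamma$, of the worst error on undisturbed systems with at most $n$ states. Define $\varepsilon^{\rm adv}_L(n,\gamma)$ in the same way, allowing disturbances.

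The discounted Avoid, Reach-Avoid and Reach-Avoid-Loop operators of [1] are all schemes. In the infimum, a scheme may depend on $L$, $n$ and $\gamma$, and may use any number of Values.

## V. Recurrence versus Averaging

For the task $\mathsf G\bigwedge_{i=1}^N(\mathsf q_i\,\mathsf U\,\mathsf r_i)$, with $q=\min_jq_j$ and indices modulo $N$, the equation proposed in [1] is
$$V_i=\delta\min\{r_i,q\}+\gamma\min\Big\{\max\big\{\min\{r_i,V_{i+1}^+\},V_i^+\big\},\,q\Big\}.\tag{1}$$
Theorem 4 of [1] asserts that its solution tends to the Value as $\gamma\to1$. That assertion fails, so we cannot build on it.

**Remark 1.** Take $q\equiv1$ and $r_i=r$ for all $i$. By symmetry and uniqueness, all $V_i$ equal one function $V$, and (1) becomes $V=\delta r+\gamma V^+$. On a cycle of three states with $r=(1,-1,-1)$, the solution tends to the average $-1/3$. The true Value is $V^*[\mathsf{GFr}]=1$, so even the sign is wrong.

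In (1), a visit to the target earns at most an amount of the same order as the cost of one step of waiting. We will make a visit worth much more than a step of waiting, while both amounts tend to zero.

## VI. Results

We first give the exact decomposition and then the contraction that computes it. The last two subsections show that its accuracy and size cannot be improved. Longer proofs are deferred to the Appendix.

### A. Complete Value Decomposition

**Definition 5.** A *task graph* is a finite directed multigraph with node set $S$, root $s_0$ and no dead ends. Each edge $e$ has a head $s_e$, a label $\sigma_e\in\Sigma$, a priority $\omega_e\in\mathbb N$ and a *guard*
$$g_e(x):=\min_{i\in\sigma_e}r_i(x),\qquad\min\emptyset=1 .$$
An infinite walk is *accepting* if the largest priority that it uses infinitely often is even. A closed walk is *even* or *odd* according to its largest priority.

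The task $L_s$ consists of the words $(\sigma_t)$ for which some accepting walk $(e_t)$ from $s$ has $\sigma_{e_t}\subseteq\sigma_t$ for all $t$. The graph is *causal at $s$* if a rule choosing $e_t$ from $\sigma_0,\dots,\sigma_t$ produces such a walk for every word in $L_s$.

The graph defines a game. At position $(x,s)$ the controller selects an edge $e$ leaving $s$ and an action $a$. The disturbance then selects $d$, and play moves to $(f(x,a,d),s_e)$. The payoff is
$$J=\begin{cases}\inf_tg_{e_t}(x_t)&\text{if $(e_t)$ is accepting},\\-1&\text{otherwise}.\end{cases}$$
Let $V_s(x)$ be the sup–inf of $J$ from $(x,s)$.

> **Theorem 1 (Decomposition).** Consider any system and any task graph.
>
> (a) The node Values satisfy
> $$V_s=\max_{e\text{ leaving }s}\min\{g_e,\ V^+_{s_e}\}.\tag{2}$$
>
> (b) If the system is undisturbed, or the graph is causal at $s$, then $V_s=V^*[L_s]$.
>
> (c) Every LTL formula $\mathsf p$ has a graph with $2^{O(|\mathsf p|)}$ nodes and priorities in $\{1,2\}$ such that $V_{s_0}=V^*[\mathsf p]$ on all undisturbed systems. It also has a graph with $2^{2^{O(|\mathsf p|)}}$ nodes such that $V_{s_0}=V^*[\mathsf p]$ on all systems.

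*Proof.* (a) Acceptance does not depend on the first edge. Hence $J$ is the minimum of the first guard and the payoff of the rest of the play. The controller may choose her continuation separately at each successor, which gives (2).

(b) Suppose an accepting play has payoff $\lambda$. Then $\sigma_{e_t}\subseteq\sigma^\lambda(\xi)_t$ for all $t$, so $\rho[L_s](\xi)\ge\lambda$. Thus $\rho[L_s]\ge J$ on every play. A strategy in the game induces a policy, so $V^*[L_s]\ge V_s$.

Conversely, let $V^*[L_s](x)>\lambda\ge-1$. Choose a policy whose trajectories all have $\rho[L_s]>\lambda$. By upward closure, they all satisfy $\sigma^\lambda(\xi)\in L_s$. In the undisturbed case there is only one trajectory, and we fix an accepting walk for its word in advance. In the causal case we apply the rule to $\sigma^\lambda(\xi)$ online. In both cases $J\ge\lambda$, so $V_s(x)\ge\lambda$.

(c) Use the two automata of Fact 1 in Appendix A as graphs, adding a rejecting sink if needed. Upward closure gives $L_{s_0}=L(\mathsf p)$, and a deterministic automaton is causal. Now apply (b). ∎

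Choosing an edge amounts to claiming that certain propositions hold now, and the guard scores that claim. One graph therefore serves every robustness threshold. Equation (2) does not determine the Values, however, since the constant $-1$ also solves it.

### B. A Contractive Equation for the Whole Graph

From now on the system is finite. Put $m:=n|S|$.

**Definition 6.** Edge rewards $c_e\in[-c_-,c_+]$, with $c_\pm\ge1$, are *admissible* if every closed walk with at most $m$ edges has mean reward at least $1$ when it is even, and at most $-1$ when it is odd. For any edge rewards, define
$$\mathcal B^\gamma[V]_s:=\max\Big\{-1,\ \max_{e\text{ leaving }s}\min\big\{g_e,\ \gamma V^+_{s_e}+\delta c_e\big\}\Big\}.\tag{3}$$

This operator is a Bellman scheme, with the root as its first coordinate. Let $V^\gamma$ be its fixed point. The *greedy policy* stores the current node. At each step it selects an edge attaining the inner maximum in (3) at $V^\gamma$, and an action attaining the corresponding $V^{\gamma,+}_{s_e}$.

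> **Theorem 2 (Contraction).** For admissible rewards, every $\gamma\in(0,1)$ and every node $s$,
> $$V_s-(1+c_-)\,m\delta\ \le\ V^\gamma_s\ \le\ V_s+(1+c_+)\,m\delta .$$
> From $(x,s)$, the greedy policy guarantees
> $$\rho[L_s]\ \ge\ J\ \ge\ V_s(x)-(2+c_-+c_+)\,m\delta$$
> against all disturbances. It guarantees $V_s(x)$ exactly if this loss is less than the smallest gap between distinct numbers among $\pm1$ and the predicate values.

Admissible rewards always exist.

> **Corollary 1.** Take a graph for $\mathsf p$ from Theorem 1(c), with priorities in $\{\omega_0,\dots,\omega_0+h\}$. For $\kappa\ge m$, the rewards
> $$c_e=(-1)^{\omega_e}\big(2\kappa^{\omega_e-\omega_0}-1\big)\tag{4}$$
> are admissible, and
> $$\big|V^\gamma_{s_0}-V^*[\mathsf p]\big|\le2m\kappa^h\delta .$$
> Without disturbance we may take $h=1$ and $\kappa=m$, for an error of at most $2m^2\delta$.

Convergence does not require knowing $n$. If $\kappa=\log(1/\delta)$, then $V^\gamma_{s_0}\to V^*[\mathsf p]$ on every finite system as $\gamma\to1$.

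### C. Recurrent Reach-Avoid Tasks

For the task of Section V, equation (3) gives a replacement for (1) with the same number of Values.

> **Corollary 2.** Let $\mathsf p=\mathsf G\bigwedge_{i=1}^N(\mathsf q_i\,\mathsf U\,\mathsf r_i)$, with the endpoint-inclusive Until. Let $q=\min_jq_j$ and $\kappa\ge n$. The equations
> $$V_i=\min\Big\{q,\ \max\big\{\gamma V_i^+-\delta,\ \min\{r_i,\ \gamma V_{i+1}^++(2\kappa-1)\delta\}\big\}\Big\}\tag{5}$$
> form a $\gamma$-contraction. With or without disturbance, their solution satisfies
> $$-2Nn\delta\ \le\ V^\gamma_i-V^*[\mathsf p]\ \le\ 2Nn\kappa\delta\qquad\text{for all }i .$$

### D. The Optimal Discount Error

The factor $n^2$ in these bounds could be an artifact of our rewards. The next theorem identifies exactly the tasks for which it is unavoidable. We exclude tasks determined by their first letter, whose Value is a function of $r(x)$ and needs no discounting.

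> **Theorem 3 (Trichotomy).** Let $L$ be a task that is not determined by its first letter. Define $\nu$ and $\nu^{\rm adv}$ as follows.
>
> | Class of $L$ | Example | $\nu$ | $\nu^{\rm adv}$ |
> |---|---|---|---|
> | bounded | $\mathsf{Xr}$ | 0 | 0 |
> | obligation, not bounded | $\mathsf q\,\mathsf U\,\mathsf r$, $\ \mathsf{Fr}\land\mathsf{Gq}$ | 1 | 1 |
> | persistence, not obligation | $\mathsf{FGq}$ | 1 | 2 |
> | not persistence | $\mathsf{GFr}$, $\ \mathsf G(\mathsf q\lor\mathsf{Fr})$ | 2 | 2 |
>
> For all $n\ge n_0(L)$ and all $\gamma\in(0,1)$,
> $$\varepsilon_L(n,\gamma)=\Theta\big(\min\{1,n^{\nu}\delta\}\big),\qquad\varepsilon_L^{\rm adv}(n,\gamma)=\Theta\big(\min\{1,n^{\nu^{\rm adv}}\delta\}\big),$$
> with constants depending only on $L$. Operators of the form (3) attain these rates whenever they are below one. Without disturbance, the graph can be chosen independently of $n$ and $\gamma$.

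A small error $\eta$ therefore requires, and can be reached with, an effective horizon $1/(1-\gamma)$ of order $n^\nu/\eta$. Recurrence costs a factor of $n$ more than Reach-Avoid. Reach-Stay, $\mathsf{FGq}$, costs that extra factor only when there is an adversary.

For the basic recurrence task the constants are explicit. For $n\ge2$,
$$1-\gamma^{\,n\lfloor n/2\rfloor}\ \le\ \varepsilon_{\mathsf{GFr}}(n,\gamma)\ \le\ \varepsilon^{\rm adv}_{\mathsf{GFr}}(n,\gamma)\ \le\ 2n^2\delta .\tag{6}$$

### E. The Optimal Number of Values

The exponential size of the any-order decomposition is described as fundamental in [1], with reference to lower bounds for automata. Such bounds, including the doubly exponential one for deterministic automata [21], do not directly apply to Bellman schemes, because one real number can encode many automaton states. We prove bounds for the schemes themselves.

> **Theorem 4 (Size).** For $N\ge2$, let $M=\binom N{\lfloor N/2\rfloor}$ and $M'=\binom M{\lfloor M/2\rfloor}$.
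>
> (a) A scheme for $\bigwedge_{i=1}^N\mathsf F\mathsf r_i$ with error less than $1$ on all undisturbed systems with at most $M+2$ states has at least $M$ Values.
>
> (b) A scheme for $\mathsf F\bigwedge_{i=1}^N(\mathsf r_i\lor\mathsf F\mathsf q_i)$ with error less than $1$ on all systems with at most $M'+2M+1$ states has at least $M'$ Values.

Both formulas have size $O(N)$, while $M=\Theta(2^N/\sqrt N)$ and $M'=2^{\Theta(M)}$. Hence both sizes in Theorem 1(c) are optimal up to constants in the exponents. Part (a) also shows that the $2^N-1$ Values used in [1] are within a factor $O(\sqrt N)$ of the minimum.

## VII. Algorithm

**Building the Graph.** Push negations to the atoms. Translate the formula into a Büchi automaton, or into a deterministic parity automaton if there is a disturbance. Assign the rewards (4) with $\kappa=m$.

**Solving the Graph.** For a tolerance $\eta\in(0,1)$, set $\delta=\eta/(4m^{h+1})$ and iterate (3) from zero. After $\lceil\delta^{-1}\log(2/\eta)\rceil$ sweeps, the iterate is within $\eta/2$ of $V^\gamma$. Its root is then within $\eta$ of $V^*[\mathsf p]$ by Corollary 1. All nodes are updated together, and the graph may contain arbitrary cycles.

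**Running the Policy.** Start at the root and follow the greedy edge and action for $V^\gamma$. The current node is the only memory needed.

## VIII. Discussion and Limitations

*1. Fixed Graphs with an Adversary:* For recurrence and persistence tasks, a deterministic automaton has $h=1$, so a fixed graph attains the optimal quadratic rate where that rate is needed. For other tasks with an adversary, we attain $n^2\delta$ only with a graph that grows exponentially in $n^2$. A fixed graph gives $O(n^{h+1}\delta)$. We do not know the optimal rate for fixed graphs in that case.

*2. Scope of the Lower Bounds:* They apply to Definition 4. There, Values lie in $[-1,1]$, the estimate is read without rescaling, and $\gamma$ is the modulus of the whole coupled update. They also let the predicates vary independently. If predicates are linked, as $r$ and $-r$ are, the upper bounds still hold but need not be tight.

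*3. Other Settings:* Theorem 1 allows infinite state spaces, but the error bounds do not. We do not treat continuous time as in [3], [4], optimality after arbitrary off-policy histories as in [2], or expected robustness under noise. We report no experiments.

## IX. Conclusion

Every LTL Value decomposes into a finite graph, even against an adversary, and a single contraction computes it to any accuracy on finite systems. The best possible discount error is constant, linear or quadratic in the number of states, according to the temporal class of the task. The worst-case size of the graph cannot be reduced beyond constants in the exponents.

# Appendix

## A. Background Facts and Notation

We use three published results.

**Fact 1** [8], [9]. The language $L(\mathsf p)$ is recognized by a nondeterministic Büchi automaton with $2^{O(|\mathsf p|)}$ states and by a deterministic parity automaton with $2^{2^{O(|\mathsf p|)}}$ states. Every $\omega$-regular language has automata of both types.

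**Fact 2** (positional determinacy; see [22]). In a finite turn-based parity game, where a player who cannot move loses, each position is won by one of the players. Each player has one positional strategy that wins from all of that player's winning positions.

**Fact 3** [23]. Let a deterministic parity automaton, with all states reachable, recognize $L$. A *loop* is the set of states of a nonempty closed walk, and it is accepting if its largest priority is even. Then $L$ is a recurrence language if and only if no rejecting loop contains an accepting loop. It is a persistence language if and only if no accepting loop contains a rejecting loop.

When an automaton is used as a task graph, each state's priority is placed on its outgoing edges. A Büchi automaton has priorities $\{1,2\}$, and a co-Büchi automaton has priorities $\{0,1\}$.

**Lemma 1.** $\rho[\mathsf p]=\rho[L(\mathsf p)]$.

*Proof.* Fix $\lambda\in[-1,1]$. We claim that
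$$\rho[\mathsf p](\xi,t)>\lambda\ \Longrightarrow\ (\sigma^\lambda(\xi),t)\models\mathsf p\ \Longrightarrow\ \rho[\mathsf p](\xi,t)\ge\lambda .$$
This is immediate for atoms and constants. Each operator is built from suprema and infima, which correspond to the existential and universal quantifiers in its Boolean semantics.

If a supremum exceeds $\lambda$, some term does. If an infimum exceeds $\lambda$, every term does. Conversely, one term at least $\lambda$ makes a supremum at least $\lambda$, and all terms at least $\lambda$ make an infimum at least $\lambda$. The claim follows by induction on $\mathsf p$. Taking the supremum over $\lambda$ proves the lemma. ∎

## B. Proofs for the Contractive Equation

Write $z=(x,s)$ for a position and $V(z)=V_s(x)$. There are at most $m$ positions. An arc between positions inherits the priority and reward of the edge used. A simple cycle of positions projects to a closed walk of the task graph with at most $m$ edges, so admissibility applies to it.

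All payoffs lie in the finite set $\Lambda$ consisting of $\pm1$ and the predicate values. In particular, $V(z)\in\Lambda$ and the supremum defining it is attained.

**Lemma 2.** Let $\lambda\in[-1,1]$.

(i) Suppose $\lambda>-1$. At each position of $Z_\ge=\{V\ge\lambda\}$ one can select an action and an edge with guard at least $\lambda$, so that all resulting arcs stay in $Z_\ge$ and form a digraph $H_\ge$ whose closed walks are all even.

(ii) At each position of $Z_\le=\{V\le\lambda\}$, for each action and each edge with guard greater than $\lambda$, one can select a disturbance, so that all resulting arcs stay in $Z_\le$ and form a digraph $H_\le$ whose closed walks are all odd.

*Proof.* For (i), consider the parity game in which the controller may use only edges with guard at least $\lambda$. Her winning region is $Z_\ge$.

For (ii), allow only edges with guard greater than $\lambda$. Since $\Lambda$ is finite, her winning region is $\{V>\lambda\}$. The disturbance therefore wins on $Z_\le$.

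In each case take the positional strategy of Fact 2. It keeps play in the winning region. A closed walk of the wrong parity could be repeated forever by the opponent, so none exists. ∎

### B.1 Proof of Theorem 2

The operator $\mathcal B^\gamma$ maps $[-1,1]$-valued vectors to such vectors. It is monotone and $\gamma$-contractive. Hence $U\le\mathcal B^\gamma[U]$ implies $U\le V^\gamma$, and $U\ge\mathcal B^\gamma[U]$ implies $U\ge V^\gamma$. For $u\in[-1,1]$ we also have
$$u+\delta(c-1)\ \le\ \gamma u+\delta c\ \le\ u+\delta(c+1).\tag{7}$$
Fix a position $z_0$ and let $\lambda=V(z_0)$.

*1. Lower bound.* We may assume $\lambda>-1$. Give each arc of $H_\ge$ the weight $c_e-1$. By admissibility, every simple cycle has nonnegative weight.

Let $\phi(z)$ be the least weight of a finite walk from $z$, allowing the empty walk. The minimum is attained on a simple path. Therefore
$$-(1+c_-)m\le\phi\le0,\qquad\phi(z)\le c_e-1+\phi(z')\quad\text{on each arc }z\to z'.$$
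Set $U=\max\{-1,\lambda+\delta\phi\}$ on $Z_\ge$ and $U=-1$ elsewhere.

At $z\in Z_\ge$, the selected edge has $g_e(x)\ge\lambda\ge\lambda+\delta\phi(z)$. For every successor $z'$ under the selected action, (7) gives
$$\gamma U(z')+\delta c_e\ \ge\ \lambda+\delta\big(\phi(z')+c_e-1\big)\ \ge\ \lambda+\delta\phi(z).$$
Thus $\mathcal B^\gamma[U]\ge U$ on $Z_\ge$. The same inequality is trivial elsewhere. It follows that $V^\gamma(z_0)\ge\lambda-(1+c_-)m\delta$.

*2. Upper bound.* Give each arc of $H_\le$ the weight $c_e+1$. Every simple cycle has nonpositive weight. Let $\psi(z)$ be the greatest weight of a finite walk from $z$, allowing the empty walk. Then
$$0\le\psi\le(1+c_+)m,\qquad\psi(z)\ge c_e+1+\psi(z')\quad\text{on each arc }z\to z'.$$
Set $U=\min\{1,\lambda+\delta\psi\}$ on $Z_\le$ and $U=1$ elsewhere.

Let $z\in Z_\le$. An edge with guard at most $\lambda$ contributes at most $\lambda$ to (3). For any other edge and any action, the selected disturbance leads to a position $z'$ with
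$$\gamma U(z')+\delta c_e\ \le\ \lambda+\delta\big(\psi(z')+c_e+1\big)\ \le\ \lambda+\delta\psi(z).$$
Since also $\mathcal B^\gamma[U]\le1$ everywhere, we obtain $\mathcal B^\gamma[U]\le U$. It follows that $V^\gamma(z_0)\le\lambda+(1+c_+)m\delta$.

*3. Greedy policy.* Let $\theta=V^\gamma(z_0)-(1+c_+)m\delta$. We show that every greedy play from $z_0$ has $J\ge\theta$. We may assume $\theta>-1$.

At a position $z$ with $V^\gamma(z)>-1$, the greedy edge $e$ and every resulting successor $z'$ satisfy
$$V^\gamma(z)\le g_e(x),\qquad V^\gamma(z)\le V^\gamma(z')+\delta\big(c_e-V^\gamma(z')\big).\tag{8}$$
So $V^\gamma$ decreases by at most $(1+c_+)\delta$ in one such step. Every position reachable under the greedy policy is reachable in fewer than $m$ steps. Induction along a shortest path gives $V^\gamma\ge\theta>-1$ at all these positions. Consequently (8) holds at all of them, and every guard encountered is at least $\theta$.

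Summing the second inequality of (8) around a reachable simple cycle gives
$$0\le\sum\big(c_e-V^\gamma(z')\big)<\sum(c_e+1).$$
By admissibility, the cycle is not odd. An odd closed walk contains an odd simple cycle, namely one through an arc of largest priority. All reachable closed walks are therefore even.

The arcs that a play uses infinitely often form a closed walk, so every greedy play is accepting. Hence $J\ge\theta$. Step 1 now gives the stated loss, and $\rho[L_s]\ge J$ was shown in the proof of Theorem 1. Finally, $J$ and $V(z_0)$ both belong to $\Lambda$. A loss smaller than the least gap of $\Lambda$ forces $J\ge V(z_0)$. ∎

### B.2 Proof of Corollary 1

Take a closed walk with at most $m$ edges and largest priority $\omega_0+j$. Let $\varsigma=(-1)^{\omega_0+j}$. We must show that $\sum(\varsigma c_e-1)\ge0$.

If $j=0$, every term is zero. Otherwise, an edge of largest priority contributes $2\kappa^j-2$, and every edge contributes at least $-2\kappa^{j-1}$. The sum is therefore at least
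$$2\kappa^j-2-2(m-1)\kappa^{j-1}\ \ge\ 2\kappa^{j-1}-2\ \ge\ 0 .$$
Apply Theorems 1 and 2 with $c_\pm=2\kappa^h-1$. ∎

### B.3 Proof of Corollary 2

With the endpoint-inclusive Until, $\mathsf p$ has the same robustness as $\mathsf{Gq}\land\bigwedge_i\mathsf{GFr}_i$, where $\mathsf q$ has predicate function $q$. Use nodes $i\in\mathbb Z/N\mathbb Z$, each with two edges:

- a *waiting* edge $i\to i$, with guard $q$, priority $1$ and reward $-1$;
- an *advancing* edge $i\to i+1$, with guard $\min\{q,r_i\}$, priority $2$ and reward $2\kappa-1$.

Every node accepts this task. The rule "advance whenever $\mathsf r_i$ holds" makes the graph causal at every node. Since $\gamma V_i^+-\delta\ge-1$, equation (3) reduces to (5).

Here $m=nN$. An odd closed walk has only waiting edges, so its mean reward is $-1$. An even closed walk has at least $N$ advancing edges. If its length is at most $nN$, then
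$$\sum(c_e-1)\ \ge\ N(2\kappa-2)-2(nN-N)\ =\ 2N(\kappa-n)\ \ge\ 0 .$$
The rewards are admissible. Apply Theorems 1 and 2 with $c_-=1$ and $c_+=2\kappa-1$. ∎

## C. Proof of the Trichotomy

### C.1 Lower Bounds

A *labelled digraph* is a finite rooted digraph without dead ends, with a letter of $\Sigma$ at each vertex. It defines a system in which $r_i=1$ if $i$ belongs to the current letter and $r_i=-1$ otherwise. The outgoing arc may be chosen by the controller or by the disturbance. A trajectory has robustness $1$ if it spells a word of $L$, and $-1$ otherwise.

A *lasso* is a labelled digraph with all outdegrees equal to one. It spells a single ultimately periodic word.

**Lemma 3.** Let $P$ and $Q$ be labelled digraphs with at most $n$ vertices each. Suppose that every infinite walk from the root of $P$ spells a word of $L$, and that no infinite walk from the root of $Q$ does. If some word of length $k$ can be spelled from both roots, then
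$$\varepsilon^{\rm adv}_L(n,\gamma)\ \ge\ 1-\gamma^k\ \ge\ \tfrac12\min\{1,k\delta\}.$$
If $P$ is a lasso, the same bound holds for $\varepsilon_L(n,\gamma)$.

*Proof.* Let the disturbance choose the arcs of $P$, and let the controller choose those of $Q$. The true Values at the roots are $1$ and $-1$. If $P$ is a lasso, both systems are undisturbed.

Fix a scheme, with solutions $V$ on $P$ and $W$ on $Q$. Take walks $y_0,\dots,y_k$ in $P$ and $y'_0,\dots,y'_k$ in $Q$ from the roots whose first $k$ letters agree. Put
$$\Delta_t=\max_j\max\{0,\ V_j(y_t)-W_j(y'_t)\}.$$
For $t<k$ we have, coordinatewise,
$$V^+(y_t)\ \le\ V(y_{t+1})\ \le\ W(y'_{t+1})+\Delta_{t+1}\ \le\ W^+(y'_t)+\Delta_{t+1}.$$
The predicate vectors at $y_t$ and $y'_t$ agree. Monotonicity and the Lipschitz bound on $\Phi$ therefore give $\Delta_t\le\gamma\Delta_{t+1}$. Hence $\Delta_0\le2\gamma^k$.

The errors at the two roots sum to at least
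$$\big(1-V_1(y_0)\big)+\big(W_1(y'_0)+1\big)\ \ge\ 2-2\gamma^k ,$$
so one of them is at least $1-\gamma^k$. Finally, $1-\gamma^k\ge1-\exp(-k\delta)\ge\frac12\min\{1,k\delta\}$. ∎

Fix a deterministic parity automaton for $L$ with all states reachable. Call a state *undecided* if some word is accepted from it and some word is rejected from it. Both words can be chosen ultimately periodic, since every nonempty $\omega$-regular language contains such a word. Recall also that $\varepsilon_L^{\rm adv}\ge\varepsilon_L$.

*Exponent 0.* Since $L$ is not determined by its first letter, some letter leads to an undecided state. This gives two lassos of fixed size with the same first letter, one accepted and one rejected. Apply Lemma 3 with $k=1$.

*Exponent 1.* Suppose $L$ is not bounded. Then arbitrarily long runs end in undecided states. Every earlier state on such a run is also undecided, so some undecided state lies on a cycle.

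Let $u$ lead to that state, and let the nonempty word $v$ return to it. Choose ultimately periodic words $y$ and $y'$, respectively accepted and rejected from it. Then $uv^jy\in L$ and $uv^jy'\notin L$. These words have lassos with $O(j)$ vertices and share at least $j$ initial letters. Taking $j$ proportional to $n$ gives $\varepsilon_L=\Omega(\min\{1,n\delta\})$.

*Exponent 2, when $L$ is not a persistence task.* By Fact 3, an accepting loop contains a rejecting loop. Let $u$ lead to a state of the smaller loop. Let $v$ and $w$ label closed walks from that state whose state sets are the smaller and the larger loop, respectively. Then, for all $j\ge1$,
$$u(v^jw)^\omega\in L,\qquad u\,y\,v^\omega\notin L\quad\text{for all }y\in\{v,w\}^*.\tag{9}$$
Let $P$ be the lasso for $u(v^jw)^\omega$. Let $Q$ be a path spelling $uv(wv)^j$, with an added arc from the last vertex of each displayed copy of $v$ back to the first vertex of that copy.

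Every infinite walk from the root of $Q$ eventually stays in one copy of $v$, so its word is rejected by (9). Both digraphs spell the prefix $u(v^jw)^j$, whose length is at least $j^2$. Both have at most $Cj$ vertices, where $C=|u|+2|v|+|w|$. Taking $j=\lfloor n/C\rfloor$ gives $\varepsilon_L=\Omega(\min\{1,n^2\delta\})$.

*Exponent 2 with an adversary, when $L$ is not a recurrence task.* Fact 3 now gives (9) with membership and nonmembership exchanged. Use the same two digraphs with their roles exchanged. Lemma 3 gives $\varepsilon^{\rm adv}_L=\Omega(\min\{1,n^2\delta\})$.

These cases give every lower bound in the table.

For (6), let $P$ be a cycle of length $n$ whose root is its only $\mathsf r$-vertex. Let $Q$ be a path of $\lfloor n/2\rfloor$ blocks, each consisting of an $\mathsf r$-vertex followed by a non-$\mathsf r$ vertex with a self-loop. They share a prefix of length $n\lfloor n/2\rfloor$, which gives the lower bound. The upper bound is Corollary 2 with $N=1$, $q\equiv1$ and $\kappa=n$.

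### C.2 Upper Bounds

The zero scheme has error at most $1$. It remains to prove the bounds $O(n^\nu\delta)$ and $O(n^{\nu^{\rm adv}}\delta)$.

Call a graph *clocked with depth $t$* if every walk of $t$ edges from its root ends at one of two sinks. Each sink has a single self-loop with empty label. The loop has priority $0$ at the accepting sink and priority $1$ at the rejecting sink.

**Lemma 4.** On a clocked graph of depth $t$, give the accepting loop reward $1$, the rejecting loop reward $-1$, and all other edges reward $0$. Then $|V^\gamma_{s_0}-V_{s_0}|\le t\delta$.

*Proof.* At the sinks, $V^\gamma=V=\pm1$. Elsewhere compare (2) with (3). Maxima and minima are nonexpansive, and $|\gamma u-u|\le\delta$ on $[-1,1]$. Each step back from the sinks therefore adds at most $\delta$ to the error. ∎

*Bounded tasks.* Suppose membership depends on the first $t$ letters. Use the tree of words of length less than $t$, and send each $t$-th letter to the appropriate sink. This graph is causal and accepts $L$. Theorem 1 and Lemma 4 give error at most $t\delta$ in both settings.

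*Obligations.* Call a graph *weak* if all edges on any closed walk have the same priority. On a weak graph the rewards $c_e=(-1)^{\omega_e}$ are admissible, and Theorem 2 gives error at most $2m\delta$.

For an obligation, Fact 3 shows that every loop of the deterministic automaton has the same acceptance status as its strongly connected component. Give priority $0$ to edges inside accepting components and priority $1$ to all other edges. The result is a weak, causal graph for $L$. The error is $O(n\delta)$ in both settings.

*Persistence tasks without disturbance.* Take two copies of a deterministic co-Büchi automaton for $L$. The first contains the root and keeps every edge, with priority $1$. The second keeps only the edges of priority $0$. Duplicate each edge of the first copy so that it also leads to the corresponding node of the second. Add a rejecting sink to remove dead ends.

An accepting walk chooses a time after which the original run uses only priority $0$. So this weak graph accepts $L$, and Theorems 1 and 2 give error $O(n\delta)$.

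*All tasks without disturbance.* Use a Büchi automaton with the rewards (4) and $\kappa=m$. The error is at most $2m^2\delta=O(n^2\delta)$.

*All tasks with an adversary.* Start from a deterministic parity automaton for $L$, viewed as a task graph, and put $m=n|S|$. Call a sequence of $m^2$ priorities *good* if it can be read along a walk in some directed multigraph that has at most $m$ vertices and only even closed walks.

Unfold the task graph from its root to depth $m^2$, keeping the edge labels. Send the last edge of each walk to the accepting sink if its priority sequence is good, and to the rejecting sink otherwise. Let $V'$ be the root Value of this clocked graph. We claim that $V'=V_{s_0}$ on every system with at most $n$ states.

Fix $x$ and let $\lambda=V_{s_0}(x)$. If $\lambda>-1$, the strategy of Lemma 2(i) keeps all guards at least $\lambda$. Its priority sequences are read in $H_\ge$, so they are good. Thus $V'(x)\ge\lambda$, which is also trivially true when $\lambda=-1$.

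For the reverse inequality, let the disturbance follow Lemma 2(ii). If one of the first $m^2$ guards is at most $\lambda$, then so is the payoff. Otherwise the play traces a walk of $m^2$ arcs in $H_\le$.

Suppose its priority sequence were good. Pair this walk with a walk witnessing goodness. Among the $m^2+1$ pairs of vertices visited, two coincide. The segment between them is a closed walk in both digraphs, with the same priorities. It would be both odd and even, which is impossible. The play therefore reaches the rejecting sink, and $V'(x)\le\lambda$.

Hence $V'=V_{s_0}=V^*[L]$. Lemma 4 gives error at most $m^2\delta=O(n^2\delta)$. This completes the proof of Theorem 3. ∎

## D. Proof of the Size Bounds

Both parts use the following observation. Fix a scheme with $K$ Values. Suppose the controller, at a *hub* state, chooses among $K+1$ successors, none of which can return to the hub.

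By uniqueness of the fixed point, the solution at a state depends only on the part of the system reachable from it. For each of the $K$ coordinates, mark one successor at which that coordinate is largest. Some successor remains unmarked.

Removing the arc to that successor leaves $V^+$ unchanged at the hub. It therefore leaves the solution unchanged at the hub and along any path attached in front of the hub. If the removal changes the true Value at the start of that path from $1$ to $-1$, the scheme has error at least $1$ on one of the two systems.

All predicates below take values $\pm1$, and they are false unless specified. Let $\mathcal M$ be the family of subsets of $\{1,\dots,N\}$ of size $\lfloor N/2\rfloor$, so that $|\mathcal M|=M$.

**(a)** Suppose $K<M$. Choose $K+1$ distinct sets $A\in\mathcal M$. For each, give the hub an absorbing successor at which exactly the $\mathsf r_i$ with $i\in A$ hold. Let $A_0$ correspond to an unmarked successor. In front of the hub, attach one state at which exactly the $\mathsf r_i$ with $i\notin A_0$ hold.

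The trajectory ending at $A$ satisfies $\bigwedge_i\mathsf F\mathsf r_i$ if and only if $A_0\subseteq A$, that is, $A=A_0$. Removing the arc to $A_0$ changes the Value from $1$ to $-1$. Both systems are undisturbed and have $K+3\le M+2$ states. This contradicts the assumed accuracy.

**(b)** Suppose $K<M'$. For every $A\in\mathcal M$, create an absorbing state at which exactly the $\mathsf q_i$ with $i\in A$ hold. Choose $K+1$ distinct families $\mathcal F\subseteq\mathcal M$, each of size $\lfloor M/2\rfloor$. For each family, give the hub a successor from which the disturbance selects the absorbing state of some $A\in\mathcal F$.

Let $\mathcal F_0$ correspond to an unmarked successor. In front of the hub, attach a path with one state for each $A'\in\mathcal F_0$. At that state, exactly the $\mathsf r_i$ with $i\notin A'$ hold.

On a trajectory ending at $A$, the formula $\mathsf F\mathsf q_i$ holds precisely when $i\in A$. So $\mathsf F\bigwedge_i(\mathsf r_i\lor\mathsf F\mathsf q_i)$ holds if and only if some visited state satisfies $\mathsf r_i$ for every $i\notin A$. Since $A\ne\{1,\dots,N\}$, that state must lie on the attached path. The condition is then $A'\subseteq A$ for some $A'\in\mathcal F_0$, which means $A\in\mathcal F_0$.

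The controller therefore wins by choosing $\mathcal F$ if and only if $\mathcal F\subseteq\mathcal F_0$, that is, $\mathcal F=\mathcal F_0$. Removing this choice changes the Value from $1$ to $-1$. Both systems have at most $M'+2M+1$ states, which again contradicts the assumed accuracy. ∎
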